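# Agent order and tower-time convergence in cascaded multi-agent tree search

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cascaded tree search builds a joint action one agent at a time, and it is expected to work well when the team reward is a sum of individual rewards. We ask how much the order of the agents can matter in this case. We construct a one-step problem with $N$ agents, two actions each, smooth bounded noise, and an additive reward in which some weights are exponentially small. For uniform rollouts and any fixed exploration constant, the following holds with probability tending to one as $N$ grows. If the agents are sorted by weight, all but $2^{O(N)}\ln n$ of the first $n$ simulations are optimal, as in search over joint actions. In another explicit order, with zero or uninformative bias, at most $2^{1.5N}$ simulations are optimal during a time that is a tower of $\Omega(\sqrt{N/\log N})$ exponentials. After idle agents and one cooperative bonus are added, every simulation in that time has mean reward at least $1/4$ below the optimum, although every agent has a weakly dominant action. The classical tower bound for UCT uses a deceptive tree. Here the search creates the obstacles from its own noise.**

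## I. Introduction

A team of $N$ agents has exponentially many joint actions. A common remedy is to give each agent its own level of the search tree. Ma, Ouimet, and Cortés [1] take this approach in *cascading agent tree search* (CATS), which runs a biased form of UCT [2] on the resulting tree. They name individual rewards and partial rewards for joint actions as cases in which the cascade should help [1, Remark 4.2]. They choose the order of the agents at random or heuristically.

When the reward is additive, the order looks harmless. Each agent has a best action that does not depend on the others, and the subtree below that action is at least as good as its sibling, leaf by leaf. We show that the order can nevertheless separate exponential time from a tower of exponentials.

*Literature review:* Splitting a decision over several tree levels has been studied experimentally in combinatorial bandits and games [3]–[5]. Bertsekas [6] develops agent-by-agent rollout, for which [7] reports modest gains from optimizing the order. Other methods exploit reward structure by changing the selection rule [8], [9].

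The closest results are those of Coquelin and Munos [10], corrected and extended by Orseau and Munos [11]. They show that UCT needs a tower of height $\Omega(D)$ on a chain of depth $D$. That chain is deceptive: along the optimal path, every leaf below the correct action, apart from the optimum, is worse than the reward for the wrong action. We use their observation that an action which looks worse receives only logarithmically many visits. Their construction has no additive counterpart, since sibling subtrees then differ by a constant. Shah, Xie, and Xu [12] obtain convergence guarantees with a polynomial bonus. Zhang et al. [13] show that equivalent subtrees multiply the leading logarithmic term of the regret on a fixed tree. We know of no earlier super-exponential lower bound for additive rewards.

The discrete process in our proof resembles limited discrepancy search [14]. Randomly labeled lexicographic cubes also appear in Matoušek's lower bound for a different algorithm [15].

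*Statement of contributions:* We give an additive team on which one order needs only exponential time. With zero or uninformative bias, another order needs a tower of height $\Omega(\sqrt{N/\log N})$ with high probability (Theorem 4.1). The gaps in this example are exponentially small. A cooperative bonus turns the loss into a constant (Theorem 4.2). The cascade can therefore be non-elementarily slower than joint-action search in both cases named in [1]. The main tool is a reduction of the noisy search on this team, over its whole tower-length transient, to a discrete process (Proposition 5.5).

*Notation:* We write $\exp^{(k)}$ for the $k$-fold exponential and $x^+=\max\{x,0\}$. The exploration constant $c>0$ is fixed, $N$ is sufficiently large, and implied constants may depend on $c$. Times are rounded down where an integer is needed.

## II. Preliminaries

*Cascaded tree search:* We consider one environment step in which each agent chooses from $\{0,1\}$. Given an order, the nodes at depth $i$ are the choices of the first $i$ agents. Let $n_v$ be the number of past visits to node $v$, called its *count*, and let $\hat Q_v$ be their average reward.

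Each simulation descends from the root. At a new internal node it performs a *rollout*, drawing the remaining actions uniformly at random. At a previously visited internal node $v$ belonging to agent $i$, it selects an unvisited child if there is one. Otherwise it selects the child $u=(v,a_i)$ that maximizes

$$\hat Q_u+c\sqrt{\frac{\ln n_v}{n_u}}+\frac{\psi_i(a_i)}{\sqrt{n_u}}. \tag{1}$$

Ties are broken uniformly at random. The reward of the completed joint action is credited to all nodes visited. This is the rule of [1], with local bias $\psi_i(a_i)\in[0,1]$. The bias is *neutral* if it equals a constant $\psi$. The case $\psi=0$ is plain UCT. *Joint-action search* applies the same rule at a single node whose children are all the joint actions.

Give each internal node an independent rollout and tie-breaking coins, and each leaf an independent sequence of rewards. The successive rewards credited to a node depend only on the variables in its subtree. They are thus defined whether or not its parent ever requests them.

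*Noise:* Each reward contains an independent noise term $\xi$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a derivative of $L^2$ norm $\pi/2$. Subadditivity of squared Hellinger distance therefore gives

$$d_{\rm TV}\big((\xi_1,\dots,\xi_m),(\xi_1+s,\dots,\xi_m+s)\big)\le 2|s|\sqrt m. \tag{2}$$

The successive noise terms credited to any node are independent and identically distributed. Put $\lambda(m)=3\sqrt{N+\ln m}$. Let $\mathcal N$ be the event that, for every node and every $m$, the first $m$ of these terms have average at most $\lambda(m)/\sqrt m$ in absolute value. By Hoeffding's inequality and a union bound, $\Pr(\mathcal N)=1-o(1)$ for teams of up to $3N$ agents. Also, $\lambda(n)=o(Nc\sqrt{\ln n})$ uniformly in $n\ge3$.

## III. Problem statement

Consider the additive reward

$$R(a)=\frac12+\frac1N\Big(\sum_{i}w_ia_i+\xi\Big),\qquad w_i\ge0. \tag{3}$$

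Action 1 is dominant for every agent of positive weight. We ask how strongly the time that the search needs to settle on these actions can depend on the order.

To define our team, set

$$K=\Big\lfloor\sqrt{\tfrac{N}{40\log_2N}}\Big\rfloor,\quad \ell=\lceil3K\log_2N\rceil,\quad h=(K+1)\ell,\quad \varepsilon=2^{-5N},\quad g=\varepsilon3^{-h}.$$

Note that $h\le N/10$. There is one *heavy* agent of weight 1, and there are $h$ *light* agents of weights $\varepsilon3^{-1},\dots,\varepsilon3^{-h}$. The remaining agents are *idle*, with weight 0. Divide the light agents into *blocks* $1,\dots,K+1$ of size $\ell$, where block 1 holds the largest weights, block 2 the next largest, and so on. We compare two orders.

- The *sorted order* lists all agents by decreasing weight.
- The *sawtooth order* lists blocks $K+1,K,\dots,1$, each by decreasing weight, then the idle agents, and finally the heavy agent.

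The *cooperative extension* appends $2N$ further idle agents to either order and adds $1/4$ to (3) when all $3N$ agents play 1. All rewards lie in $[0,1]$.

## IV. Effect of the agent order

Let $\mathcal T=\exp^{(K+1)}(2^{N/2})$.

**Theorem 4.1** (*Additive rewards*): Fix $c>0$ and consider the team of Section III.

(i) In the sawtooth order with neutral bias, with probability $1-o(1)$, at most $2^{1.5N}$ of the first $\mathcal T$ simulations have all light agents play 1. With probability $1/2+o(1)$, the first agent plays its dominated action in a fraction at least $1-e^{-N^2}$ of the first $\mathcal T$ simulations.

(ii) In the sorted order with any bias, with probability $1-o(1)$, for every $n\ge3$ all but $2^{O(N)}\ln n$ of the first $n$ simulations play an optimal joint action. The same holds for joint-action search.

**Theorem 4.2** (*Constant loss*): Fix $c>0$. For the cooperative extension in the sawtooth order with neutral bias, with probability $1-o(1)$, every joint action played in the first $\mathcal T$ simulations has mean reward at least $1/4$ below the optimum. Theorem 4.1(ii) remains true for the extension.

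From now on we subtract $1/2$ from rewards and multiply by $N$, and call the results *returns*. The *index* of a child is (1) in these units. We prove the upper bounds here and the lower bounds in Sections V and VI.

*Proof of the upper bounds:* Work on $\mathcal N$. At a node with count $n$, put $\gamma=Nc\sqrt{\ln n}$ and $\kappa=3+2/c$. The index of a child with count $m$ exceeds the average mean return of its past simulations by an amount between $\gamma/(2\sqrt m)$ and $\kappa\gamma/(2\sqrt m)$.

Every suboptimal joint action loses at least $g$. Joint-action search therefore selects it only when $m\le(\kappa\gamma/g)^2$, which proves the claim for that method.

In the sorted order, let $d=h+1$, or $d=3N$ for the extension. The optimal joint actions are those beginning with $1^d$. Consider a node $1^i$ with $i<d$, whose children have counts $m_0,m_1$. Every mean below child 1 is at least every mean below child 0. Hence, after its first visit, child 0 is selected only if $m_0\le\kappa^2m_1$. With $A=\kappa^2+1$, this gives $n+1\le A(m_1+1)$ at all times.

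Iterating along the path shows that, once $m_1\ge2A^d$, a fraction at least $A^{-d}/2$ of the simulations through child 1 are optimal. Child 0 is thus selected only if

$$m_0\le2\kappa^2A^d\quad\text{or}\quad m_0\le(\kappa\gamma A^d/g)^2.$$

Summing over the $d$ nodes and adding their rollouts gives the bound. ■

## V. Reduction to a discrete process

In this section and the next, the order is sawtooth and the bias is neutral.

The mechanism is as follows. The idle agents delay the discovery of the heavy agent's action. At each light node, the child that makes this discovery first locks out its sibling, and the light weights are too small to influence the race. Afterwards the locked-out child runs one exponential behind. We turn this lag into a fixed delay on a suitable time scale.

A node is *upper* if its depth is at most $h$. Its *height* is $h$ minus its depth. A *terminal* is an upper node $z\in\{0,1\}^h$, and its value is

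$$V(z)=1+\sum_{i\le h}w_iz_i\in[1,1+\varepsilon].$$

Distinct values differ by at least $g$. They are ordered lexicographically: first by block 1, then by block 2, and so on, with each block read in cascade order. Two nodes are *unrelated* if their subtrees are disjoint.

Let $Q_u(m)$ be the average of the first $m$ returns at $u$, and let $\bar Q_u(m)$ be the average value of the terminals played in those simulations. When $u$ has count $m$ and its parent has count $n$, its index is

$$J_u(m,n)=Q_u(m)+\beta(n)/\sqrt m,\qquad \beta(n)=N(c\sqrt{\ln n}+\psi).$$

Put $T=\lfloor2^{0.8N}\rfloor$ and $M=2^{3N}$.

### A. Barriers

**Lemma 5.1** (*Index and value*): On $\mathcal N$, every upper node $u$ satisfies

$$|Q_u(m)-\bar Q_u(m)|\le \frac{2^{N+2}\beta(m)^2}{m}+\frac{\lambda(m)}{\sqrt m}\qquad(m\ge3), \tag{4}$$

$$\bar Q_u(m)\le J_u(m,n)\le\bar Q_u(m)+\frac{2\beta(n)}{\sqrt m}\qquad(M/2\le m\le n). \tag{5}$$

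*Proof:* A return equals the terminal's value, minus 1 if the heavy agent plays 0, plus noise. Consider a node of depth $N-1$ with count at most $m$. It selects action 0 at count $m'\ge1$ only if $2\beta(m)/\sqrt{m'}\ge1$. There are $2^{N-1}$ such nodes and fewer than $2^N$ rollouts. So the heavy agent plays 0 in at most $2^{N+2}\beta(m)^2$ of the $m$ simulations, which proves (4). For $m\ge M/2$, the right side of (4) is at most $\beta(m)/\sqrt m$, which proves (5). ■

Define the *barrier* of an upper node by

$$b_u=\max_{1\le m\le M}\sqrt m\,(1-Q_u(m)),$$

and let $m_u$ be the first maximizer. Put $x_u=((b_u/N-\psi)/c)^2$. Then

$$J_u(m,n)\ge1-\frac{b_u-\beta(n)}{\sqrt m}\quad(m\le M),\quad\text{with equality at }m=m_u. \tag{6}$$

The *early data* consist of all rollouts and coins, together with the first $M$ returns at each leaf. They determine the first $M$ simulations through every node. The *null model* is obtained by setting the light weights to zero. This shifts each of at most $2^{N+1}M$ early returns by at most $\varepsilon$. By (2), the laws of the early data in the two models are within total variation distance $2^{2-N}$.

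**Lemma 5.2** (*Barriers are large and separated*): In both models, with probability $1-o(1)$, the following hold for all upper nodes.

(a) Once $u$ has $T/36$ visits, each of its children has at least $T/100$.

(b) $T/36\le m_u\le2^{1.3N}$, $\;2^{0.7N}\le x_u\le2^{1.3N}$, and $b_u/\sqrt{m_u}\ge2^{-0.3N}$.

(c) $|x_u-x_{u'}|\ge2^{0.15N}$ whenever $u,u'$ are unrelated.

*Proof:* These are properties of the early data, so it suffices to treat the null model, where Lemma 5.1 also holds. There a rollout has conditional mean $1/2$ and deviates from it by at most $3/2$. By Azuma's inequality, with probability $1-o(1)$, for every node and every $m$, the rollout deviations among its first $m$ returns sum to at most $\lambda(m)\sqrt m$ in absolute value.

Until a leaf below $u$ has been visited, all indices below $u$ therefore have the form $1/2+(1+o(1))\beta(n)/\sqrt m$. Sibling counts then satisfy $m\le1.01m'+1$, so a child has at most $0.51$ times its parent's count. Reaching a leaf takes at least $0.51^{-0.9N}>T$ visits to $u$. This proves (a). It also gives $Q_u(T)=1/2+o(1)$, so $b_u\ge\sqrt T/3$.

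Since $Q_u\ge-1$, we have $b_u\le2\sqrt{m_u}$. By (4),

$$b_u\le2^{N+2}\beta(M)^2/\sqrt{m_u}+\lambda(M),$$

so $\sqrt{m_u}\le2^{0.6N+o(N)}$. These bounds imply (b).

For (c), let $B_j$ be the maximum defining $b_u$, restricted to $2^j\le m<2^{j+1}$. Subtract $\eta2^{-j/2}$ from the first $2^{j+1}$ noise terms at $u$. All indices below $u$ shift equally, so no decision in these simulations changes, and $B_j$ increases by at least $\eta$. By (2),

$$\Pr(B_j\ge y)\le\Pr(B_j\ge y+\eta)+3\eta\qquad\text{for all }y.$$

Thus $b_u$ lies in a given interval of length $\eta$ with probability $O(N\eta)$. Unrelated nodes have independent barriers, and there are at most $4\cdot2^{0.2N}$ pairs. With probability $1-o(1)$, the barriers in every such pair differ by at least $2^{-0.22N}$. Together with $b_u\ge\sqrt T/3$, this gives (c). ■

For the rest of the section, assume $\mathcal N$ and (a)–(c). Since $b_u-\beta(n)=Nc(\sqrt{x_u}-\sqrt{\ln n})$, (6) and (b) give

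$$\ln n\le x_u-1\ \Longrightarrow\ J_u(m_u,n)\le1-1/M, \tag{7}$$

$$\ln n\ge x_u+1\ \Longrightarrow\ J_u(m,n)\ge1+1/M\ \text{ for all }m\le M. \tag{8}$$

### B. Initial lock-in

The *default child* of a nonterminal upper node $v$ is the first child $p$ to be selected while its count is $m_p$. It is determined by the early data.

**Lemma 5.3** (*Lock-in*): The other child $f$ satisfies $n_f\le m_f$ as long as $\ln n_v\le x_f-1$.

*Proof:* Let $n_0$ be the count of $v$ at the selection defining $p$. Then $n_0\ge m_p\ge T/36$, so $T/100\le n_f\le m_f$ at that moment. Suppose $p$ is selected at counts $n_0,\dots,n-1$ of $v$, where $n\le M$. Put $y=(n-n_0)/m_p$.

By (6), the index of $p$ has risen by at least

$$\frac{b_p-\beta(n_0)}{\sqrt{m_p}}\Big(1-\frac1{\sqrt{1+y}}\Big)\ge\frac{2^{-0.3N}}8\min\{y,1\}.$$

The index of $f$ has risen by

$$\frac{\beta(n)-\beta(n_0)}{\sqrt{n_f}}\le\frac{10\beta(M)}{\sqrt T}\min\{y,1\},$$

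which is smaller. So $p$ is selected again, and it reaches count $M/2$ before $f$ is next selected. From then on its index is at least 1 by (5). The claim follows from (7). ■

### C. The leader process

Sort the numbers $x_u$. Let $y_1<\dots<y_{I-2}$ be the midpoints of the gaps between consecutive ones that are longer than $4N^3$. Put $y_0=2^{N/2}$ and $y_{I-1}=2^{2N}$. Every $y_i$ is more than $2N^3$ from every $x_u$.

The *phase* $i_u\in\{1,\dots,I-1\}$ is defined by $y_{i_u-1}<x_u<y_{i_u}$. The numbers $x_u$ with a common phase span at most $2^{h+1}\cdot4N^3<2^{0.15N}$. Hence unrelated nodes have distinct phases. We call $I$, the phases and the default children the *skeleton*.

Discrete time is measured in *ticks*. For $t=kI+i$ with $k\ge0$ and $0\le i<I$, put

$$\tau_t(\rho)=\exp^{(k+1)}(y_i+\rho),\qquad|\rho|\le N^3.$$

These numbers increase with $(t,\rho)$ in lexicographic order. With $\Lambda=N^2$, they satisfy

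$$\tau_t(\rho+\Lambda)\ge e^\Lambda\tau_t(\rho),\qquad \ln\tau_t(\rho)=\tau_{t-I}(\rho)\ \ (t\ge I). \tag{9}$$

A delay of $I$ ticks thus corresponds to one logarithm.

We define terminals $z_v(t)$ recursively. If $v$ is a terminal, then $z_v(t)=v$. Otherwise one child of $v$ is the *leader* and the other is the *follower*, and the default child leads at tick 0. The *offer* of a child $f$ is

$$o_f(t)=\begin{cases}V\big(z_f((t-I)^+)\big),&t\ge i_f,\\-\infty,&t<i_f.\end{cases}$$

At tick $t\ge1$, the follower $f$ replaces the leader $p$ if $o_f(t)>V(z_p(t))$. We call this a *switch*. We then set $z_v(t)=z_u(t)$, where $u$ is the resulting leader.

**Lemma 5.4** (*No simultaneous changes*): The value $V(z_v(t))$ is nondecreasing in $t$. If $v$ does not switch at tick $t\ge1$, its follower satisfies $o_f(t)<V(z_v(t-1))$.

*Proof:* Monotonicity follows by induction on height. It implies that the follower's offer is below $V(z_v(t))$ after every tick $t$.

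We show, also by induction, that $z_v$ changes only at ticks congruent modulo $I$ to the phase of a proper descendant of $v$. If $o_f(t)=o_f(t-1)$, the asserted inequality holds and there is no switch. Otherwise $t$ is congruent to a phase in the subtree of $f$. No node in the leader's subtree has that phase, so $z_p(t)=z_p(t-1)$. The absence of a switch then gives the inequality. In both cases the claim about changes of $z_v$ follows. ■

### D. The search tracks the leader process

Put $\rho_j=3\Lambda(h-j+1)\le N^3$ and $\delta=g/(4h)$.

**Proposition 5.5** (*Tracking*): Let $v$ have height $j$, and let $t\ge0$.

(a) At most $3^j2^{1.3N}$ of the first $\tau_t(\rho_j)$ simulations through $v$ play a terminal of value greater than $V(z_v(t))$.

(b) $\bar Q_v(n)\ge V(z_v(t))-j\delta$ for all $n\ge\tau_t(-\rho_j)$. If $t=0$, this holds for all $n\ge M$.

(c) If $j\ge1$ and $n_v\le\tau_t(\rho_j)$, the follower of tick $t$ has count at most $\tau_t(-\rho_j-2\Lambda)$.

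*Proof:* We use induction on $j$. The case $j=0$ is trivial. Let $j\ge1$ and write $\rho=\rho_{j-1}\ge6\Lambda$, so that $\rho_j=\rho-3\Lambda$.

*Step 1: index bounds.* Put $H_t=e^\Lambda\ln\tau_t(\rho-3\Lambda)\ge M$. By (9) when $t\ge I$, and directly when $t<I$,

$$H_t+1\le\min\{\tau_{(t-I)^+}(\rho),\ \tau_t(-\rho)\}. \tag{10}$$

Let $u$ be a child of $v$. By (a), $\bar Q_u(m)\le V(z_u(s))+g/4$ for $M\le m\le\tau_s(\rho)$, because $\varepsilon3^h2^{1.3N}/M\le g/4$. Also, $2\beta(n)/\sqrt{H_t}<g/4$ for $n\le\tau_t(\rho-3\Lambda)$. Together with (5) and (b), this gives

$$J_u(m,n)<V(z_u(s))+g/2\quad\text{if }H_t\le m\le\tau_s(\rho)\text{ and }n\le\tau_t(\rho-3\Lambda), \tag{11}$$

$$J_u(m,n)\ge V(z_u(s))-g/4\quad\text{if }m\ge\tau_s(-\rho),\text{ or if }s=0\text{ and }m\ge M. \tag{12}$$

*Step 2: an invariant.* Let $p$ and $f$ be the leader and follower after tick $t$. If no switch has occurred and $t<i_f$, call $f$ *dormant* and put $W_t=m_f$. Otherwise put $W_t=\lfloor\tau_{s_t}(\rho)\rfloor$, where $s_t$ is the larger of $(t-I)^+$ and the tick of the latest switch, if any. In this case $V(z_f(s_t))<V(z_p(t))$. If there is no switch at $t$, Lemma 5.4 strengthens this to

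$$V(z_f(s_t))\le V(z_p(t-1))-g. \tag{13}$$

We prove by induction on $t$ that

$$n_f\le\min\{W_t,\ \tau_t(-\rho+\Lambda)\}\quad\text{whenever }n_v\le\tau_t(\rho-3\Lambda). \tag{14}$$

This contains (c). Since $n_v=1+n_p+n_f$, it also implies

$$n_p\ge\tau_t(-\rho)\quad\text{whenever }n_v\ge\lfloor\tau_t(-\rho+2\Lambda)\rfloor. \tag{15}$$

For $t=0$, (14) follows from Lemma 5.3.

Suppose there is no switch at $t\ge1$, and put $n'=\lfloor\tau_{t-1}(\rho-3\Lambda)\rfloor$. At time $n'$ we have $n_f\le W_{t-1}\le W_t$. From then on, the index of $p$ is at least $V(z_p(t-1))-g/4$, by (12) and by (15) at tick $t-1$. Consider times from $n'$ to $\tau_t(\rho-3\Lambda)$.

- If $f$ is dormant, then $\ln n_v\le y_t+\rho\le x_f-1$. By (7) and $g<1/M$, it is not selected at count $m_f$.
- Otherwise, by (11) and (13), it is not selected at any count in $[H_t,W_t]$. This interval contains $W_t$ by (10).

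In either case $n_f\le W_t$ and $n_f\le\max\{n',H_t+1\}$, which proves (14).

Suppose there is a switch at $t$, so that $s_t=t$. Put $n'=\lfloor\tau_t(-\rho+\Lambda)\rfloor$. Let $L=\tau_{t-I}(-\rho)$ if $t\ge I$, and $L=M$ otherwise. We claim that the new leader has $n_p\ge L$ by time $n'$.

If not, then $n_p<n'/4$. So $f$ was selected at some time $n\in[n'/2,n']$ with count at least $n'/2$. By (5), its index was then less than $1+1/M$. But the index of $p$ was at least $1+1/M$:

- If $t\ge I$, then $\ln n\ge L>n_p$, so it was at least $Nc-1$.
- If $t<I$, then $t\ge i_p$ gives $\ln n\ge x_p+1$, so (8) applies.

This contradiction proves the claim. By (12), from time $n'$ on the index of $p$ is at least $o_p(t)-g/4\ge V(z_f(t))+3g/4$. By (11), $n_f\le\max\{n',H_t+1\}=n'$ up to time $\tau_t(\rho-3\Lambda)$. This proves (14).

*Step 3: conclusions.* For (a), the leader contributes at most $3^{j-1}2^{1.3N}$ simulations by induction. So does the follower, by (14): either its count is at most $m_f$, or we apply (a) at tick $s_t$. The rollout at $v$ contributes at most one.

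For (b), put $q=V(z_v(t))-(j-1)\delta$ and $n''=\lfloor\tau_t(-\rho+2\Lambda)\rfloor$. From time $n''$ on, both $\bar Q_p$ and the index of $p$ are at least $q$, by (15). If $n_f>n''+1$ at time $n$, then the last selection of $f$ came after $n''$, at count $m=n_f-1\ge M$. In that case (5) gives $\bar Q_f(m)\ge q-2\beta(n)/\sqrt m$. Terminal values differ by less than 1, so in all cases

$$\bar Q_v(n)\ge q-\frac{n''+2+2\beta(n)\sqrt n}{n}.$$

This is at least $q-\delta$ for $n\ge\tau_t(-\rho+3\Lambda)$.

Finally, let $t=0$ and $M\le n\le\tau_0(-\rho_j)$. By Lemma 5.3, all but $h(2^{1.3N}+1)$ of the $n$ simulations play $z_v(0)$. These lower $\bar Q_v(n)$ by at most $\varepsilon h(2^{1.3N}+1)/M\le\delta$. ■

## VI. Slow progress of the leader process

In the null model, the event of Lemma 5.2 and the law of the skeleton are invariant under swapping the two subtrees of any nonterminal upper node. Up to an error $o(1)$ in probability, we may therefore proceed as follows. Fix a skeleton on an unlabeled tree. At each nonterminal upper node, let an independent fair coin, its *label*, decide which child is action 1. Our estimates are uniform in the skeleton.

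Block $k$ corresponds to heights in $((k-1)\ell,k\ell]$. *Period* $k$ consists of the ticks in $((k-1)I,kI]$. A terminal is *$k$-perfect* if all its actions in blocks $1,\dots,k$ are 1. Any terminal better than a $k$-perfect one is also $k$-perfect. We show that the process solves a block in each period, and that after $K$ periods it is unlikely to have used any information about block $K+1$.

### A. One block per period

**Lemma 6.1** (*Progress*): If $t\ge kI$, then at every node in blocks $1,\dots,k$ the leader is action 1.

*Proof:* We use induction on $k$. At a node of block $k$ and a tick $t\ge kI$, the terminals compared are $z_f(t-I)$ and $z_p(t)$. Both are $(k-1)$-perfect, and they agree above the node. The node's own agent thus has the largest weight among those on which they differ, and it decides the comparison. ■

### B. Revealing labels on demand

We evaluate the process with Algorithm 1. Each upper node has a clock, initially 0. Each nonterminal one has a pointer, initially to its default child. Let $Z(v)$ be the terminal reached from $v$ along pointers.

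```
Algorithm 1: Tick(v)
    clock(v) ← clock(v) + 1;  t ← clock(v)
    if v is a terminal: return
    p ← pointer(v);  f ← the other child
    while clock(p) < t:      Tick(p)
    while clock(f) < t − I:  Tick(f)
    if t ≥ i_f:
        compare Z(f) with Z(p)
        if Z(f) is better:
            pointer(v) ← f
            while clock(f) < t:  Tick(f)
```

After $v$ completes tick $t$, we have $Z(v)=z_v(t)$. Indeed, the only departure from the definition occurs when the clock of $f$ exceeds $(t-I)^+$. Then $f$ has not been ticked since it lost the lead, and neither rule switches. Observe also that $V(Z(v))$ never decreases, and that a child's tick called from tick $t$ of its parent lies in $[t-I,t]$.

**Proposition 6.2** (*The first agents remain uninformed*): The actions of block $K+1$ in $z_{\rm root}(KI)$ are within total variation distance $o(1)$ of uniform on $\{0,1\}^\ell$.

*Proof:* Call Tick at the root $KI$ times, revealing labels by two rules.

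First, a node of height $k\ell$, with $1\le k\le K$, is *opened* when its clock enters period $k$. All labels in its subtree are then revealed, which determines all comparisons inside that subtree. Nodes outside opened subtrees are *watched*. A watched node in period $k$ has height greater than $k\ell$, because no clock exceeds its parent's.

Second, a comparison at a watched node reveals the labels along its two terminals block by block, starting with block 1, until they differ. If the node is in period $k$ and the terminals agree in blocks $1,\dots,k$, we declare a *collision* and stop the whole procedure.

No label of block $K+1$ is ever revealed. It therefore suffices to show that a collision has probability $o(1)$. We use two facts.

- (F1) At a comparison at a watched node in period $k$, the terminal $Z(p)$ is $(k-1)$-perfect, by Lemma 6.1.
- (F2) A watched node $v$ with $Z(v)$ $k$-perfect cannot move its pointer in periods $1,\dots,k$, since the comparison would be a collision.

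For a watched node in period $k$, its *test* is the first comparison of that period in which $Z(f)$ is also $(k-1)$-perfect.

*Step 1: at watched nodes, moves and collisions occur only at tests.* Before the test, $Z(f)$ loses in a block below $k$. After a test without collision, the loser has a strictly smaller string in block $k$. We check that its terminal stays fixed for the rest of the period.

If the loser is $p$, it is not ticked again in this period. If the loser is $f$, its clock stays at most $(k-1)I$. Watched nodes on its pointer path cannot move, by (F2). Unwatched nodes on that path have height at most $(k-1)\ell$, and they cannot improve a $(k-1)$-perfect terminal. The claim follows.

*Step 2: before a test at $v$ in period $k$, no block-$k$ label in the subtree of $f$ has been revealed.* By Step 1, $f$ has been the follower throughout this period. All clocks in its subtree are thus at most $(k-1)I$. Since $v$ is watched, no opening has revealed such a label.

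A comparison that reveals one must take place in a period at least $k$, and hence at $v$ or above. By (F1), it must involve a $(k-1)$-perfect terminal below $f$. At $v$, this would have been an earlier test. Above $v$, it would mean that $v$ pointed to $f$ while $Z(v)$ was $(k-1)$-perfect. By (F2) and Step 1, $v$ would then still point to $f$. Both cases are impossible.

Given the past and the block-$k$ string of $Z(p)$, the block-$k$ string of $Z(f)$ at a test is therefore uniform. In particular, each test is a collision with conditional probability $2^{-\ell}$.

*Step 3: pointer paths change rarely.* Fix a node $u$ and a period $k$, and consider the time during which $u$ is watched and in period $k$. Then $Z(u)$ is $(k-1)$-perfect. Let $D$ be the number of block-$k$ strings larger than that of $Z(u)$. This number never increases.

Call the part of the pointer path from $u$ at heights above $k\ell$ its *high part*. These nodes are watched, since $u$ is watched and no clock below it has passed period $k$. By (F2) and Step 1, any move in the high part occurs at a test of period $k$. By Step 2, conditional on such a move, the new value of $D$ is uniform on $\{0,\dots,D-1\}$. Its expectation thus at least halves with each move, and a further move requires $D\ge1$.

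The probability of more than $4h$ moves is therefore at most $2^{\ell-4h}\le2^{-3h}$. There are at most $2^{h+1}K$ pairs $(u,k)$. With probability $1-o(1)$, for every pair, at most $h(4h+1)\le5h^2$ nodes ever lie in the high part.

*Step 4: there are few tests.* Let $S_k$ be the set of nodes that start a tick of period $k$ while watched, and put $S_{K+1}=\emptyset$. When $v$ starts such a tick, let $u$ be the highest node on the call stack that is in period $k$. A call to a follower lowers the period, so the calls from $u$ to $v$ follow pointers. Hence $v$ lies in the high part for $(u,k)$. Moreover, $u$ is the root or a child of a node in $S_{k+1}$. On the event of Step 3,

$$|S_k|\le5h^2(1+2|S_{k+1}|),\qquad\text{so}\qquad\sum_k|S_k|\le2(15h^2)^K\le N^{2K}.$$

Each node has at most one test per period. By Step 2, a collision has probability at most $o(1)+N^{2K}2^{-\ell}\le o(1)+N^{-K}$. ■

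### C. Proofs of the lower bounds

*Proof of Theorem 4.1(i):* We have $\tau_{KI}(0)=\mathcal T$. By Proposition 6.2, with probability $1-o(1)$ the terminal $z_{\rm root}(KI)$ is not $1^h$. By Proposition 5.5(a), the terminal $1^h$ is then played at most $3^h2^{1.3N}\le2^{1.5N}$ times in the first $\mathcal T$ simulations.

Proposition 6.2 also shows that the root's leader at tick $KI$ is action 0 with probability $1/2+o(1)$. By Proposition 5.5(c) and (9), the follower receives at most $e^{-2N^2}\mathcal T$ of these simulations. ■

*Proof of the lower bound in Theorem 4.2:* First omit the bonus. A node of depth $N$ then produces independent returns with the same law as an original leaf, so the first $N$ levels evolve as before. Let $S$ be the set of strings played by the $2N$ new agents in those of the first $\mathcal T$ simulations in which all light agents play 1. With probability $1-o(1)$, $|S|\le2^{1.5N}$.

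The law of the search is invariant under exchanging the two actions of any new agent. Hence

$$\Pr\big(1^{2N}\in S,\ |S|\le2^{1.5N}\big)\le2^{1.5N-2N}.$$

So with probability $1-o(1)$, the all-ones joint action is not played by time $\mathcal T$. The searches with and without the bonus coincide until it is played. With the bonus, every other joint action loses at least $1/4$. ■

*Remark 6.3* (*Convergence bounds*): By Theorem 4.2, a bound $C(N)\ln n/n$ on the bias of the root value, valid for all $n\ge3$ and all orders, requires $C(N)\ge\mathcal T/(5\ln\mathcal T)$. A bound of the form in [1, Theorem 5.3] must therefore carry a tower in its drift term or implied constant, even for one-step teams with weakly dominant actions. □

*Remark 6.4* (*Role of independent noise*): Suppose all nodes of equal depth share their rollouts, coins and noise sequences, in the spirit of common random numbers [16]. Under (3), the return sequences of two siblings then differ by exactly $w_i$. With neutral bias and $w_i>0$, action 1 wins whenever the counts are equal and positive. Once both actions have been tried, action 0 never has more visits than action 1, whatever the order. The lock-in on dominated actions thus comes from the independent randomness in sibling subtrees. □

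## VII. Conclusions

Additive rewards do not make cascaded search insensitive to the order of the agents. On the team studied here, with neutral bias, reordering changes the time needed to settle on the optimum from exponential to at least a tower of height $\Omega(\sqrt{N/\log N})$.

The lower bound is asymptotic. It uses a designed order and widely separated weights. We do not know whether it persists for a uniformly random order or for polynomially bounded weight ratios, nor whether the height can be made linear in $N$, as it is for deceptive chains.
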